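\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A Short Counting Proof of the Optimal Communication Loads for Distributed Multi-Task Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed multi-task learning (DMTL), $K\ge2$ workers exchange local update values through a central server until every worker knows all of them. Cheng, Wang, Zhang and Wu stated that, under a condition on the data placement, one scheme attains the lower bounds on both the uplink and the downlink load. We give a short, self-contained proof of their theorem. As in their work, the length of each value is divisible by $K-1$ and the field is large enough. We impose their condition on every set of workers, as their own proof does. In this form the condition is also necessary, whereas its printed form, which lists only the sets $\{1,\dots,k\}$, is not sufficient. The proof is a single expectation. If all nodes send random linear combinations over $\F_q$, the expected number of vectors that obstruct decoding is at most $2^{K+1}-2$, while one such vector would yield $q-1$ of them. This proves the theorem for $q\ge2^{K+1}$ without MDS codes, matchings, flows or determinants. A brief standard argument then extends it to every $q>K$.
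\end{abstract}

\begin{IEEEkeywords}
Distributed multi-task learning, communication load, cooperative data exchange, random linear coding.
\end{IEEEkeywords}

\section{Introduction}

The speed of a distributed computation is often limited by the traffic between its nodes. When several nodes hold the same data, coding can reduce this traffic or protect it against slow nodes. Coded MapReduce \cite{LMYA} and gradient coding \cite{TLDK} are well-known examples.

In DMTL the global update may be nonlinear, so each worker recovers all local update values and not merely their sum. Hu et al.\ gave coded schemes and lower bounds for this problem \cite{HWSLJZ} and for a hierarchical version \cite{HLCW}. Cheng, Wang, Zhang and Wu \cite{CWZW} then stated that the uplink and downlink bounds are attained together under a condition that admits heterogeneous placements. Their argument uses a maximum distance separable (MDS) matrix, Hall's marriage theorem, the dimensions of intersections of column spaces, and a long rank computation for a block matrix.

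Without the server, the task is known as communication for omniscience \cite{CN} or cooperative data exchange \cite{ESS}. Courtade and Wesel \cite{CW} showed that the cut-set conditions characterize its feasible message lengths; see also Milosavljevic et al.\ \cite{MPEGR}. The uplink half of the theorem can be deduced from their result, whose proof builds an auxiliary network and invokes the max-flow min-cut theorem of network coding. The closest predecessor of our proof is the union bound of Nitinawarat and Narayan \cite{NN}. That argument is elementary, but it needs a positive rate slack and long blocks, so it does not give the exact loads.

In this paper, we show that such a union bound is enough to prove the exact theorem. The contributions are as follows.
\begin{itemize}
\item We prove the optimality theorem of \cite{CWZW} by one expectation, for $q\ge2^{K+1}$ and values of length divisible by $K-1$. Relative to \cite{NN}, there are two changes. Counting scalar multiples, a familiar device from Gilbert--Varshamov arguments, removes the slack. The server's encoder enters the same estimate, so the downlink needs no separate construction. The proof, including the lower bounds, relies on no outside result.
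\item We make the hypothesis precise. It must be imposed on all sets of workers, and it is then necessary as well as sufficient. Hence every placement for which the conclusion of \cite{CWZW} is true is covered.
\item As a supplement, the usual polynomial argument of network coding \cite{KM,HKM} lowers the field size to any $q>K$.
\end{itemize}

Section~\ref{sec:model} describes the model and the earlier results. Section~\ref{sec:main} states the theorem and gives examples, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} concludes. Small fields are treated in the Appendix.

We write $[n]=\{1,\dots,n\}$, and $\F_q$ is the field with $q$ elements. Vectors are columns, and $(\mathbf a;\mathbf b)$ denotes vertical stacking. An empty sum is $0$.

\section{Problem Formulations}\label{sec:model}

\subsection{The Distributed Multi-Task Learning System}

A $(K,N;\{\mathcal Z_k\mid k\in[K]\})$ DMTL system has one server, $K\ge2$ workers and $N$ data batches. Batch $n$ produces a local update value $\mathbf v_n\in\F_q^E$, and worker $k$ holds the $r_k=|\mathcal Z_k|$ batches indexed by $\mathcal Z_k\subseteq[N]$. For $\mathbf v=(\mathbf v_1;\dots;\mathbf v_N)\in\F_q^{NE}$, let $\mathbf v|_k=(\mathbf v_n)_{n\in\mathcal Z_k}$ be the part known to worker $k$. A scheme has two stages.
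\begin{itemize}
\item \textbf{Uplink Process}: Worker $k$ sends the server a function $\mathbf X_k\in\F_q^{T_k}$ of $\mathbf v|_k$. Empty messages are allowed.
\item \textbf{Downlink Process}: The server broadcasts a function $\mathbf X\in\F_q^T$ of $(\mathbf X_1,\dots,\mathbf X_K)$. For every $\mathbf v$, each worker $k$ must recover $\mathbf v$ from $\mathbf X$ and $\mathbf v|_k$. It can then evaluate the global update locally.
\end{itemize}
The communication loads are
\[
L_{\rm up}=\frac1E\sum_{k\in[K]}T_k,\qquad L_{\rm down}=\frac TE .
\]
Their minima over all schemes, linear or not, are denoted by $L^*_{\rm up}$ and $L^*_{\rm down}$.

\subsection{Existing Results}

Let $\mathcal I_z$ be the set of batches held by exactly $z$ workers. The lower bounds of \cite{HWSLJZ}, quoted in \cite{CWZW} for $N=K$, are
\begin{equation}\label{eq:bounds}
L^*_{\rm up}\ge\frac{KN}{K-1}-\sum_{z\in[K]}\frac{z|\mathcal I_z|}{K-1},
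\qquad
L^*_{\rm down}\ge N-\min_{k\in[K]}|\mathcal Z_k| .
\end{equation}
We reprove them for all $N$ in Section~\ref{sec:proof}.

For a nonempty set $\W\subseteq[K]$, let
\[
m_\W=\Bigl|[N]\setminus\bigcup_{k\in\W}\mathcal Z_k\Bigr|
\]
be the number of batches that no worker in $\W$ holds. We abbreviate $m_{\{k\}}=N-r_k$ to $m_k$. If the workers broadcast directly to one another over a large field, the lengths $T_1,\dots,T_K$ are feasible exactly when $Em_\W\le\sum_{j\notin\W}T_j$ for all nonempty $\W$ \cite[Theorem~2]{CW}, \cite[Theorem~1]{MPEGR}. We do not use this result.

\section{Main Results}\label{sec:main}

\subsection{Optimality Results}

The parameters of \cite{CWZW} are
\[
d_k=N+(K-1)r_k-\sum_{j\in[K]}r_j,\qquad S=\sum_{k\in[K]}d_k .
\]
Summing over $k$, and counting the stored batches in two ways, gives
\begin{equation}\label{eq:S}
S=\sum_{k\in[K]}m_k=KN-\sum_{z\in[K]}z|\mathcal I_z|,\qquad d_k=S-(K-1)m_k .
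\end{equation}
In \cite{CWZW}, each value is cut into $K-1$ equal packets, which presupposes that $K-1$ divides $E$. The packets that worker $k$ lacks are indexed by
\[
\mathcal P_k=\{n+iN\mid n\in[N]\setminus\mathcal Z_k,\ 0\le i\le K-2\}.
\]
The hypothesis is the following.
\begin{center}
\textbf{Condition 1:} $\bigl|\bigcap_{i\in\W}\mathcal P_i\bigr|\le S-\sum_{i\in\W}d_i$ for every nonempty $\W\subseteq[K]$.
\end{center}
Equivalently,
\begin{equation}\label{eq:cond}
(K-1)\,m_\W\le\sum_{j\notin\W}d_j\qquad\text{for every nonempty }\W\subseteq[K].
\end{equation}

\begin{theorem}[Optimal scheme]\label{th:main}
Let $K-1$ divide $E$, and let $q\ge2^{K+1}$. If the placement satisfies Condition~1, then one linear DMTL scheme attains both minimum loads, and
\[
L^*_{\rm up}=\frac{KN}{K-1}-\sum_{z\in[K]}\frac{z|\mathcal I_z|}{K-1},
\qquad
L^*_{\rm down}=N-\min_{k\in[K]}|\mathcal Z_k| .
\]
If Condition~1 fails, then no scheme attains this uplink load, for any $q$ and $E$.
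\end{theorem}

The statement in \cite{CWZW} does not specify a field, and the field is taken to be large in its proof. Small fields are also covered, by the following supplement.

\begin{proposition}[Field size]\label{prop:field}
Theorem~\ref{th:main} remains true with $q>K$ in place of $q\ge2^{K+1}$.
\end{proposition}

For $N\ge2$, this includes the whole range $q>\max\{S,N(K-1)\}$ used by the construction in \cite{CWZW}. For $N=1$, Condition~1 forces the batch to be held by one worker or by all, and no coding is needed over any field.

\begin{remark}[The quantifier in Condition 1]
The condition is printed in \cite{CWZW} only for $\W=[1],[2],\dots,[K]$, but Appendix~C of that paper applies it to arbitrary sets of workers. We follow the latter reading, since the theorem is false under the former (Example~\ref{ex:prefix}). By the last sentence of Theorem~\ref{th:main}, no valid case is lost. A condition on all subsets is likewise noted to be necessary for linearly separable computation in \cite{ZWCSC}.
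\end{remark}

\begin{remark}[Key idea]
For a linear scheme, decoding fails only if some nonzero input looks like the zero input to some worker. The more workers see only zeros in such an input, the fewer messages can detect it, but also the fewer such inputs there are. Condition~1 says exactly that the second effect makes up for the first. The expected number of undetected inputs is therefore bounded independently of $q$. Since they come in groups of $q-1$, some scheme has none.
\end{remark}

\subsection{Examples}

None of these examples is needed for the proof.

\begin{example}[The scheme]
Take the placement $\mathcal Z_1=\{1,3,4\}$, $\mathcal Z_2=\{1,2,5\}$, $\mathcal Z_3=\{2,4\}$, $\mathcal Z_4=\{3,5\}$ from \cite{CWZW}, with $E=3$. Here $(d_1,\dots,d_4)=(4,4,1,1)$ and Condition~1 holds. The workers send $4$, $4$, $1$ and $1$ random combinations of their own symbols, and the server broadcasts $9$ random combinations of these $10$ symbols. For $q\ge32$, the proof below shows that some outcome lets every worker decode. The loads are $10/3$ and $3$.
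\end{example}

\begin{example}[The sets $\{1,\dots,k\}$ do not suffice]\label{ex:prefix}
Let $K=N=3$, $\mathcal Z_1=\{1,3\}$ and $\mathcal Z_2=\mathcal Z_3=\{2,3\}$. Then $S=3$ and every $d_k=1$. For $\W=[1],[2],[3]$, inequality \eqref{eq:cond} reads $2\le2$, $0\le1$ and $0\le0$. However, only worker $1$ knows $\mathbf v_1$, so $T_1\ge E$. Worker $1$ must also learn $\mathbf v_2$, so $T_2+T_3\ge E$. Thus $L_{\rm up}\ge2$, whereas the formula gives $3/2$.
\end{example}

\begin{example}[An arbitrary MDS matrix does not suffice]
The construction in \cite{CWZW} fixes an MDS matrix $\mathbf B$ and lets the rows of $\mathbf A_k$ span the left kernel of the columns indexed by $\mathcal P_k$. It needs $\mathbf A=(\mathbf A_1;\dots;\mathbf A_K)$ to be invertible, and this can fail under Condition~1. Let $K=N=3$ and $\mathcal Z_k=[3]\setminus\{k\}$, so that $\mathcal P_k=\{k,k+3\}$. Over $\F_7$, let $\mathbf B$ be the Vandermonde matrix with columns $(1;3^j;3^{2j})$, $j\in[6]$. Since $3^3=-1$, columns $k$ and $k+3$ differ by a nonzero multiple of $(0;1;0)$. Hence $\mathbf A$ annihilates this vector and is singular. The failure persists if $\mathbf B$ is multiplied on the left by a generic invertible matrix over an extension field, which makes all its square submatrices invertible.
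\end{example}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Both directions concern the inequalities
\begin{equation}\label{eq:cut}
E\,m_\W\le\min\Bigl\{T,\ \sum_{j\notin\W}T_j\Bigr\}\qquad\text{for every nonempty }\W\subseteq[K].
\end{equation}

\subsection{Cut-Set Bound}

The first lemma is the usual cut-set argument, as in \cite{NN,CW}.

\begin{lemma}\label{lem:cut}
The message lengths of every DMTL scheme satisfy \eqref{eq:cut}.
\end{lemma}

\begin{proof}
Consider the $q^{Em_\W}$ inputs $\mathbf v$ with $\mathbf v|_k=\mathbf 0$ for all $k\in\W$. A worker in $\W$ can tell them apart only through $\mathbf X$, so $\mathbf X$ takes $q^{Em_\W}$ distinct values on them. On these inputs the messages from $\W$ are constant, so $\mathbf X$ is a function of $(\mathbf X_j)_{j\notin\W}$. Hence $q^{Em_\W}$ is at most $q^T$ and at most $q^{\sum_{j\notin\W}T_j}$.
\end{proof}

\subsection{Uplink and Downlink Matrices}

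\begin{lemma}\label{lem:count}
If $q\ge2^{K+1}$ and the nonnegative integers $T_1,\dots,T_K,T$ satisfy \eqref{eq:cut}, then there is a linear DMTL scheme with these message lengths.
\end{lemma}

\begin{proof}
Choose matrices $\mathbf P_k\in\F_q^{T_k\times Er_k}$, $k\in[K]$, and $\mathbf G\in\F_q^{T\times\sum_kT_k}$ independently and uniformly at random. Let
\[
\mathbf X_k=\mathbf P_k\,\mathbf v|_k,\qquad \mathbf X=\mathbf G\,(\mathbf X_1;\dots;\mathbf X_K).
\]
Call an input $\mathbf v\ne\mathbf 0$ \emph{bad} if it gives $\mathbf X=\mathbf 0$ and the set $\W(\mathbf v)=\{k\mid\mathbf v|_k=\mathbf 0\}$ is nonempty. If no input is bad, then the linear map $\mathbf v\mapsto(\mathbf X,\mathbf v|_k)$ is injective for every $k$, so every worker can decode.

Fix $\mathbf v\neq\mathbf 0$ with $\W(\mathbf v)=\W\ne\emptyset$. A uniform matrix maps a fixed nonzero vector to a uniform vector. The messages $\mathbf X_j$, $j\notin\W$, are therefore uniform and independent, and the whole uplink is zero with probability $q^{-\sum_{j\notin\W}T_j}$. Given any nonzero uplink, $\mathbf X$ is zero with probability $q^{-T}$. By \eqref{eq:cut},
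\[
\Pr[\mathbf v\text{ is bad}]\le q^{-\sum_{j\notin\W}T_j}+q^{-T}\le2\,q^{-Em_\W}.
\]
At most $q^{Em_\W}$ inputs have $\W(\mathbf v)=\W$, because such inputs vanish on every batch held in $\W$. Summing over the $2^K-1$ nonempty sets $\W$ gives
\[
\mathbb E[\text{number of bad inputs}]\le2(2^K-1)<q-1 .
\]
So for some choice of the matrices, fewer than $q-1$ inputs are bad. But the $q-1$ nonzero scalar multiples of a bad input are all bad. For this choice, then, no input is bad.
\end{proof}

\subsection{Optimal Loads}

By Lemma~\ref{lem:cut} with $\W=\{k\}$, every scheme satisfies
\begin{equation}\label{eq:single}
T\ge Em_k\quad\text{and}\quad\sum_{j\ne k}T_j\ge Em_k\qquad\text{for all }k\in[K].
\end{equation}
The first inequality gives $L_{\rm down}\ge\max_km_k$. Summing the second over $k$ gives $L_{\rm up}\ge S/(K-1)$. By \eqref{eq:S}, these are the bounds \eqref{eq:bounds}.

Suppose that Condition~1 holds, and set
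\[
T_k=\frac{E\,d_k}{K-1},\qquad T=E\max_{k\in[K]}m_k .
\]
These are integers, and \eqref{eq:cond} with $\W=[K]\setminus\{k\}$ shows that $T_k\ge0$. They satisfy \eqref{eq:cut}, by \eqref{eq:cond} and because $m_\W\le m_k$ for $k\in\W$. Lemma~\ref{lem:count} now gives a scheme with $L_{\rm up}=S/(K-1)$ and $L_{\rm down}=\max_km_k$, which meets both bounds.

Conversely, suppose that a scheme has $L_{\rm up}=S/(K-1)$. Then the second inequality in \eqref{eq:single} is tight for every $k$, so
\[
T_k=\frac{ES}{K-1}-Em_k=\frac{E\,d_k}{K-1}.
\]
Substituting this in Lemma~\ref{lem:cut} gives \eqref{eq:cond}. This completes the proof of Theorem~\ref{th:main}. \hfill$\square$

\section{Conclusion}\label{sec:conclusion}

The optimality theorem for DMTL follows from one expectation and the fact that undetected inputs are closed under scaling. For values of length divisible by $K-1$ and $q>K$, the two lower bounds are attained together exactly when the condition of \cite{CWZW} holds for all sets of workers. The two lemmas do not assume that condition: for any placement and any $q\ge2^{K+1}$, they show that \eqref{eq:cut} describes all feasible message lengths.

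\appendices
\section{Proof of Proposition \ref{prop:field}}

The field size was used only in Lemma~\ref{lem:count}, so it suffices to extend that lemma to $q>K$. We use the standard argument of \cite{KM,HKM}.

Regard the entries of $\mathbf P_1,\dots,\mathbf P_K$ and $\mathbf G$ as indeterminates over $\F_q$. Write $\mathbf X=\mathbf G\mathbf P\mathbf v$, where $\mathbf P$ stacks the matrices $\mathbf P_k$ after padding them with zero columns. Worker $k$ can decode exactly when the $Em_k$ columns of $\mathbf G\mathbf P$ that correspond to its missing symbols are independent.

Apply Lemma~\ref{lem:count} over an extension of $\F_q$ with at least $2^{K+1}$ elements. It shows that, for each $k$, these columns have a minor $f_k$ of order $Em_k$ that is a nonzero polynomial (take $f_k=1$ if $m_k=0$). Each indeterminate occurs linearly, and in only one row or only one column of $\mathbf G\mathbf P$. So $f_k$ has degree at most $1$ in each indeterminate, and the nonzero polynomial $f_1\cdots f_K$ has degree at most $K<q$ in each.

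A nonzero univariate polynomial of degree less than $q$ has fewer than $q$ roots. We can therefore substitute elements of $\F_q$ for the indeterminates, one at a time, while keeping the product nonzero. The resulting matrices over $\F_q$ let every worker decode. \hfill$\square$

\end{document}
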